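\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{What Submodular Objectives Learn from Long-Tailed Data:\\
Frequency Windows and Majority Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular Information Measures (SIMs) are used as training losses for long-tailed
recognition, and Facility Location is thought to suit this task because it widens the
margins of rare classes. We analyze the global minimizers of these losses for normalized,
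unconstrained features and arbitrary class sizes. We find that Facility Location trades
class identity for class frequency.

With an RBF kernel of bandwidth $\tau$, there is a single window of class sizes, of
ratio less than $4e^{4/\tau^2}$, outside which the embedding of a class is determined by
its size. The window does not grow with the number of classes, and our bound on its width
is sharp. For many classes we find the exact critical bandwidth. Below it the optimal
geometry is explicit, and above it a positive fraction of the margins vanish. For
power-law sizes with exponent less than $2$, the \emph{largest} classes merge first,
the reverse of the familiar minority collapse. Under Zipf's law, at every bandwidth, the
optimal representation degenerates to one bit: frequent or rare. On the same data, Graph
Cut makes all classes asymptotically orthogonal.

The cause is the diminishing returns property itself. Among coverage objectives built from a symmetric
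norm, margins can be kept away from zero on all long-tailed data exactly when the norm is
equivalent to that of Graph Cut. We also give a reweighting of Facility Location that
removes the collapse and does give rare classes the larger margins.
\end{abstract}

\section{Introduction}

A supervised representation loss can be understood through the embedding that minimizes
it. On balanced data, the cross-entropy and supervised contrastive losses send each class
to one vertex of a regular simplex \cite{papyan,mixon,graf}. Imbalance distorts this
picture. Under cross-entropy, rare classes move together and eventually merge, which is
known as minority collapse \cite{fang,hong}. Recent work studies the corresponding
optima of contrastive losses \cite{nguyen,vock,jeong}. In particular, Nguyen et al.\
\cite{nguyen} prove within-class collapse for a broad family of such losses, and minority
collapse when one class dominates. They leave open non-asymptotic thresholds when
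there are several majority classes.

Submodular Information Measures \cite{sim,prism} offer a different family of losses. The
SCORE framework \cite{score} introduced them to cope with imbalance and reported strong
long-tailed results for Facility Location. Iyer, Pham and Majee \cite{ipm} then asked
which geometry each SIM induces, and related the \emph{values} of these measures to
classical statistics. For Facility Location they observed that two classes can contribute
equally to the loss only if the rarer one has the larger margin
\cite[Theorem~3]{ipm}, and they proposed this as the reason for its success. Their analysis
does not show that contributions are equal at an optimum. It leaves open the
question behind it: \emph{which representation does the loss actually select?}

In this paper we answer that question for Facility Location and Graph Cut, and obtain
general results for the coverage objectives between them. The mechanism is simple to
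state. In Facility Location, a class counts in proportion to its size when it is being
covered. It counts only once when it does the covering, because duplicates add nothing to
a maximum. The loss therefore pushes a class drawn by frequency away from a class drawn
uniformly. On long-tailed data these two distributions differ greatly, and the optimum
separates them at the expense of separating the classes.

Our first step, a reduction to a convex program over Gram matrices, follows a familiar
route \cite{graf,fang,nguyen}. We use the dual matrix of this program as stress matrices
are used in rigidity theory \cite{connelly}. We also use a classical helix in Hilbert
space \cite{vns,bhatia}. What is new is the analysis of the program for arbitrary class
sizes. To our knowledge, neither a frequency window nor a merging of the largest classes
has been established before for a representation loss.

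\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A sharp frequency window.} For every dataset, classes outside one bounded
window of sizes are embedded according to their size alone (Theorem~\ref{thm:window}).
\item \textbf{One-bit collapse.} We determine, up to a factor depending on the bandwidth,
how close the optimum is to a pair of antipodal points (Theorem~\ref{thm:bit}).
\item \textbf{An exact phase transition.} We find the critical bandwidth of Facility
Location, the geometry on its non-collapsed side, and the end of the distribution that
collapses first (Theorems~\ref{thm:phase} and~\ref{thm:end}).
\item \textbf{A design rule.} We show that matching the two weights of a class prevents
the collapse, and we classify the robust norm coverage objectives
(Theorems~\ref{thm:matched} and~\ref{thm:norms}).
\end{enumerate}

\section{Background and Preliminaries}

\subsection{Representation Learning with Unconstrained Features}

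A set $V$ of $N$ samples is split into $K\ge2$ classes $C_1,\dots,C_K$ of sizes
$n_c\ge1$. An \emph{embedding} $z$ assigns a unit vector $z_i\in\R^d$ to each sample. As in
\cite{mixon,graf,fang}, these vectors are free variables, which models a sufficiently
expressive encoder. We use the two kernels of \cite{ipm}: the RBF kernel
\[
s_{ij}=\exp\Big(-\frac{\|z_i-z_j\|^2}{2\tau^2}\Big)=e^{\beta(\ip{z_i}{z_j}-1)},
\qquad \beta=\tau^{-2},
\]
and the shifted Euclidean kernel $s_{ij}=M-\|z_i-z_j\|^2$ with $M\ge4$. The latter is an
increasing affine function of cosine similarity. \emph{Unless stated otherwise, the kernel
is RBF and $d\ge K-1$.}

An embedding is \emph{class-constant} if $z_i=\mu_c$ for all $i\in C_c$. The \emph{margin}
of class $c$ is then $\delta_c=\min_{b\ne c}\|\mu_c-\mu_b\|$.

\subsection{Submodular Information Measures and SCORE}

SCORE-style losses combine the Total Information (TI) $\sum_c f(C_c)$ of a submodular
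function $f$ with mutual information terms between pairs of classes \cite{score,ipm}.

\paragraph{Facility Location (FL).} For $f(A)=\sum_{i\in V}\max_{j\in A}s_{ij}$, the Total
Information is a constant plus
\[
\cL_{\mathrm{FL}}(z)=\sum_{c}\sum_{i\notin C_c}\max_{j\in C_c}s_{ij}.
\]
This is also the sum over class pairs of the Facility Location Mutual Information (FLQMI),
$\sum_{i\in C_a}\max_{j\in C_b}s_{ij}+\sum_{j\in C_b}\max_{i\in C_a}s_{ij}$. All positive
combinations of the two measures thus have the same minimizers.

\paragraph{Graph Cut (GC).} For $0<\lambda\le1$, the Total Information is
\[
\cL_{\mathrm{GC}}(z)=\lambda\sum_c\sum_{i\notin C_c}\sum_{j\in C_c}s_{ij}
-(1-\lambda)\sum_c\sum_{i,j\in C_c}s_{ij}.
\]
At $\lambda=1$ it is twice the summed Graph Cut Mutual Information (GCMI).

\paragraph{Norm coverage.} Let $\|\cdot\|_*$ be a norm on finitely supported sequences that
is invariant under permutations and sign changes. Let $g(n)$ be the norm of a sequence of
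$n$ ones, and put
\[
\cL_*(z)=\sum_c\sum_{i\notin C_c}\big\|(s_{ij})_{j\in C_c}\big\|_* .
\]
The $\ell_\infty$ norm gives FL and the $\ell_1$ norm gives GCMI. The $\ell_p$ norm gives a
concave-over-modular mutual information \cite{prism} for the kernel $s^p$. The ratio $n/g(n)$
measures the strength of the diminishing returns.

\paragraph{Two variants of FL.} \emph{Minibatch FL} is the expectation of
$\cL_{\mathrm{FL}}$ on $B\ge2$ independent uniform draws from $V$, where absent classes
contribute zero. For positive numbers $x_1,\dots,x_K$, \emph{reweighted FL} is
\begin{equation}\label{eq:rew}
\sum_{a\ne b}\frac{x_ax_b}{n_a}\sum_{i\in C_a}\max_{j\in C_b}s_{ij}.
\end{equation}

\section{A Unified View through Class Weights}

\subsection{A Generic Objective}

Let $\bar s_{ab}$ be the average of $s_{ij}$ over $i\in C_a$ and $j\in C_b$. Let $P,Q$ be
positive probability vectors on the classes. We say that an objective $\cL$ \emph{has
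class weights $(P,Q)$} if, for some constants $k_0$ and $k_1>0$,
\begin{equation}\label{eq:weights}
\cL(z)\ \ge\ k_0+k_1\sum_{a\ne b}P_aQ_b\,\bar s_{ab}
\end{equation}
for every embedding, with equality for class-constant embeddings. We write
\[
P_{\max}=\max_cP_c,\qquad \rho_c=P_c/Q_c,\qquad t_c=\log\rho_c,\qquad
\psi(t)=2\log\cosh(t/2).
\]
For FL, $\rho_c=Kn_c/N$ is the size of class $c$ relative to the average size, and
\[
\psi(t_a-t_b)=\log\frac{(n_a+n_b)^2}{4n_an_b}.
\]

\begin{theorem}[Reduction to Class Vectors]\label{thm:red}
The objectives in Table~\ref{tab} have the class weights listed there. For either kernel,
the global minimizers of an objective with class weights $(P,Q)$ are exactly the
class-constant embeddings that minimize
\[
\cE(\mu)=\sum_{a,b}P_aQ_b\,s(\mu_a,\mu_b).
\]
For the RBF kernel, the minimizer is unique up to an orthogonal transformation.
\end{theorem}

In the theorems that follow, $\mu_1,\dots,\mu_K$ are the class vectors of a global minimizer.

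\subsection{Summary of Main Results}

The geometry is governed by the spread of the numbers $t_c$. Section~\ref{sec:mis} treats
the mismatched case $P\ne Q$, where the representation encodes $t_c$ and a large spread
forces classes together. Section~\ref{sec:match} treats the matched case $P=Q$, where all
classes stay apart provided that $P_{\max}<1/2$.

\begin{table}[ht]
\centering\small
\caption{Class weights, up to normalization, and the resulting geometry.}\label{tab}
\begin{tabular}{llll}
\toprule
Objective & $P_c$ & $Q_c$ & Optimal geometry\\
\midrule
FL-TI, FLQMI & $n_c$ & $1$ & window in $n_c$\\
Norm coverage & $n_c$ & $g(n_c)$ & window in $n_c/g(n_c)$\\
Minibatch FL & $n_c$ & $1-(1-n_c/N)^{B-1}$ & window in $P_c/Q_c$\\
\midrule
GC-TI, GCMI & $n_c$ & $n_c$ & simplex if $P_{\max}<1/2$\\
Reweighted FL & $x_c$ & $x_c$ & simplex if $P_{\max}<1/2$\\
\bottomrule
\end{tabular}
\end{table}

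\section{Objectives with Mismatched Weights}\label{sec:mis}

\subsection{Facility Location and the Frequency Window}

Our main result makes no assumption on the class sizes and involves no limit.

\begin{theorem}[Frequency Window]\label{thm:window}
For every objective with class weights $(P,Q)$ there is a set $\cW$ of classes with the
following properties.
\begin{enumerate}[label=(\roman*)]
\item All $a,b\in\cW$ satisfy $\psi(t_a-t_b)\le4\beta$, and hence
$\rho_a/\rho_b<4e^{4\beta}$.
\item Every $c\in\cW$ with $Q_c\le1/4$ satisfies $|t_c|\le4\beta+\log32$.
\item All distinct $a,b\notin\cW$ satisfy
\begin{equation}\label{eq:mod}
\min\Big\{\frac\beta2\|\mu_a-\mu_b\|^2,\ 1\Big\}\ \le\ \frac{4|t_a-t_b|}{\sqrt{Q_a+Q_b}} .
\end{equation}
In particular, $\mu_a=\mu_b$ if $t_a=t_b$.
\end{enumerate}
For no $\beta$ can the bound $4\beta$ on $\psi$ in (i) be lowered, even for FL.

For the shifted Euclidean kernel the window is a single point. That is, with
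$u=\sum_cP_c\mu_c$ and $v=\sum_cQ_c\mu_c$, there is a number $\rho^\circ$ such that
$\mu_c=-(u+\rho_cv)/\|u+\rho_cv\|$ whenever $\rho_c\ne\rho^\circ$.
\end{theorem}

\paragraph{Interpretation.} Take FL with $K\ge4$. If two classes have the same size, and
this size is above or below the average by a factor greater than $32e^{4\beta}$, then all
their samples are sent to the same point. This holds whatever the other classes are.

Ties in size are not essential. By \eqref{eq:mod}, classes outside $\cW$ with margin at
least $\delta$ have well-spaced values $t_c$. If $R=\max n_c/\min n_c$, their number is at most
\[
1+\frac{\sqrt{8K}\,\log R}{\min\{\beta\delta^2/2,\,1\}} .
\]
This is a vanishing fraction of the classes whenever $\log R=o(\sqrt K)$. With cosine
similarity the effect is stronger: apart from those of one exceptional size, all classes
lie on one great circle, at positions fixed by their sizes.

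The effect is not peculiar to the maximum. It also appears in a softmax loss with one
term per class in the denominator, which is the form that class-averaged contrastive
losses \cite{bcl} take on class-constant embeddings.

\begin{corollary}\label{cor:softmax}
Let $K\ge4$, and let the unit vectors $\mu_c$ minimize
$\sum_an_a\log\sum_be^{\beta(\ip{\mu_a}{\mu_b}-1)}$. If $n_a=n_b$ and
$|\log(Kn_a/N)|>6\beta+\log32$, then $\mu_a=\mu_b$.
\end{corollary}

\subsection{Heavy Tails and One-Bit Collapse}

We next consider tails so heavy that $P$ and $Q$ barely overlap. Put
$\omega=\sum_c\min\{P_c,Q_c\}$. The \emph{one-bit embedding} sends the classes with
$P_c>Q_c$ to one unit vector, and all other classes to its negative. For FL, it records only whether
a class is larger than average.

Given an embedding $z$, let $Z_P$ be the feature of a uniform sample from a class drawn
according to $P$, and define $Z_Q$ likewise. We measure the distance from $z$ to an
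antipodal pair by
\[
\Delta(z)=\min_{\|e\|=1}\Big(\mathbb E\|Z_P-e\|^2+\mathbb E\|Z_Q+e\|^2\Big).
\]

\begin{theorem}[One-Bit Collapse]\label{thm:bit}
Let $\cL$ have class weights $(P,Q)$, and let $d\ge1$ be arbitrary. Every embedding whose
loss is at most that of the one-bit embedding satisfies
\[
4\omega\ \le\ \Delta(z)\ \le\ 4\omega\,\frac{e^{2\beta}-1}{\beta}.
\]
Suppose that $n_c$ is proportional to $c^{-\alpha}$, up to bounded factors, and let
$K\to\infty$. Then $\omega\to0$ for FL if $\alpha\ge1$, and for $\ell_p$ coverage if
$1\le\alpha<p$.
\end{theorem}

\paragraph{Interpretation.} Under Zipf's law ($\alpha=1$), FL sends almost every sample
close to one point and almost every class close to the opposite point. The same collapse occurs
for $\ell_p$ coverage with any $p>1$, with classes counted according to $Q$. The theorem does not need free features. It applies
to the best encoder in any family that can compute the one-bit embedding on the training set.

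\subsection{Facility Location and the Critical Bandwidth}

We now locate the onset of collapse exactly. Consider FL on a sequence of datasets with
$K\to\infty$. Assume that the empirical law $\pi_K$ of $t_1,\dots,t_K$ converges weakly to a
compactly supported law $\pi$ that is not a point mass, and that
$\max_c\operatorname{dist}(t_c,\supp\pi)\to0$. Let $\log R$ be the diameter of $\supp\pi$.
Lemma~\ref{lem:mf} shows that there is a unique probability measure $\nu$ satisfying
\begin{equation}\label{eq:mf}
d\nu(t)\ \propto\ e^{(t+\kappa(t))/2}\,d\pi(t),\qquad
\kappa(t)=\int\psi(t-t')\,d\nu(t')-\frac12\iint\psi(t'-t'')\,d\nu(t')\,d\nu(t''),
\end{equation}
and that $\kappa$ is positive and strictly convex. Neither $\nu$ nor $\kappa$ depends on
$\beta$. Define
\[
\beta_*=\max_{t\in\supp\pi}\kappa(t).
\]

\begin{theorem}[Exact Geometry and Phase Transition]\label{thm:phase}
We have $\frac14\psi(\log R)\le\beta_*\le\psi(\log R)$.
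\begin{enumerate}[label=(\alph*)]
\item If $\beta>\beta_*$, then for all large $K$ there are numbers $r_c>0$ such that
\begin{equation}\label{eq:geom}
\|\mu_a-\mu_b\|^2=r_a+r_b+\frac1\beta\log\frac{(n_a+n_b)^2}{4n_an_b}\qquad(a\ne b).
\end{equation}
Uniformly in $c$, we have $r_c=1-\kappa(t_c)/\beta+o(1)$ and
$\delta_c^2\le2-2\kappa(t_c)/\beta+o(1)$. Moreover,
\[
\min_c\delta_c^2\ \longrightarrow\ 2\,(1-\beta_*/\beta).
\]
\item If $\beta<\beta_*$, there is $\gamma>0$ with the following property. For all large $K$
there are at least $\gamma K$ classes with $\kappa(t_c)>\beta$ and $\delta_c=O(K^{-1/4})$,
any two of which coincide if they have equal size.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.} Formula \eqref{eq:geom} splits each class vector into two
orthogonal parts. One is a private direction that identifies the class, of squared length
about $r_c$. The other is a point on a helix parametrized by $\log n_c$, of squared length
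about $\kappa(t_c)/\beta$. The unit norm is spent on the helix first, and class identity
receives what remains. Collapse begins when nothing remains.

\subsection{Majority Collapse and Minority Collapse}

Since $\kappa$ is strictly convex, its maximum is attained at an end of $\supp\pi$. We call
the head \emph{critical} if $\kappa$ is strictly larger at the upper end than at the lower
end, and the tail critical in the opposite case. By Theorem~\ref{thm:phase}, the critical end
has the smallest margin when $\beta>\beta_*$, and this margin tends to zero as
$\beta$ decreases to $\beta_*$.

\begin{theorem}[Which End Collapses First]\label{thm:end}
Assume the setting of Theorem~\ref{thm:phase}.
\begin{enumerate}[label=(\alph*)]
\item Suppose there are two class sizes, of ratio $R$, and a limiting fraction
$\vartheta\in(0,1)$ of the classes are large. Put $L=\psi(\log R)$. Then
$\beta_*=L\max\{x,1-x\}^2$, where $x\in(0,1)$ solves
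\begin{equation}\label{eq:two}
\log\frac{x}{1-x}+\Big(x-\frac12\Big)L=\log\frac{\vartheta\sqrt R}{1-\vartheta}.
\end{equation}
The head is critical if $\vartheta<1/(1+\sqrt R)$, and the tail is critical if
$\vartheta>1/(1+\sqrt R)$. In either case, for $\beta$ slightly below $\beta_*$ and $K$ large,
all classes of the critical group coincide. Distances within the other group stay bounded
away from zero.
\item Suppose $\pi$ has density proportional to $e^{-t/\alpha}$ on an interval, where
$0<\alpha\le\infty$. Then the head is critical if $\alpha<2$, and the tail is critical if
$\alpha>2$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.} Part (b) covers the power laws
$n_c\propto(c+\varepsilon K)^{-\alpha}$. The case $\alpha=\infty$ is the exponential profile
$n_c\propto R^{-c/K}$ used in long-tailed benchmarks \cite{cui}. On that profile, for $\beta>\beta_*$, the rarest
classes have asymptotically the \emph{smallest} margin. The margin expansion suggested in \cite{ipm} is
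therefore not a general property of the minimizer. For $\alpha<2$ the rarest classes do have
larger margins than the most frequent ones, but only because the latter are pushed together.

\section{Objectives with Matched Weights}\label{sec:match}

\subsection{Graph Cut and Reweighted Facility Location}

\begin{theorem}[Matched Weights Prevent Collapse]\label{thm:matched}
Suppose $P=Q$ and $P_{\max}<1/2$. For every $\beta>0$ there are numbers $r_c$ with
\[
\|\mu_a-\mu_b\|^2=r_a+r_b\quad(a\ne b),\qquad
1-2P_{\max}\ \le\ r_c\ \le\ \frac1{1-2P_{\max}} .
\]
Moreover, $r_a>r_b$ if and only if $P_a>P_b$.
\end{theorem}

\paragraph{Interpretation.} Whenever $P_{\max}\to0$, every Graph Cut margin tends to
$\sqrt2$, however large the imbalance ratio is. This includes Zipf's law, where FL keeps one
bit. It also includes Theorem~\ref{thm:phase}(a), where FL thus gives \emph{every} class a
smaller margin than Graph Cut does.

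The theorem also repairs FL. In \eqref{eq:rew}, choosing $x_c=1$ with $K\ge3$ yields a
regular simplex for all class sizes. Choosing $x_c$ decreasing in $n_c$, with
$\max_cx_c<\frac12\sum_cx_c$, places the rarer of any two classes strictly farther from every
third class. This is the margin adaptation that \cite{ipm} sought.

\subsection{Diminishing Returns and Long-Tail Robustness}

Call a norm coverage objective \emph{robust} if there are $\beta,\varepsilon,\delta>0$ such
that all margins are at least $\delta$ on every dataset with $\max_cn_c\le\varepsilon N$.
The bandwidth may depend on the objective, but not on the data.

\begin{theorem}[Classification of Robust Objectives]\label{thm:norms}
A norm coverage objective is robust if and only if $\sup_nn/g(n)<\infty$, that is, if and only
if its norm is equivalent to $\ell_1$.
\end{theorem}

\paragraph{Interpretation.} Within this family, robustness requires that $n$ copies of a point
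have at least a fixed fraction of $n$ times the value of one copy. Any stronger form of diminishing
returns merges classes on some long-tailed dataset, at every bandwidth.

\section{Conclusion}

Facility Location weights a class differently in its two roles, and its minimizers encode the
ratio of the two weights. This accounts for the frequency window, the critical bandwidth,
majority collapse and the one-bit limit. Two remedies follow. One can match the weights, or, in
the setting of Theorem~\ref{thm:phase}, take $\tau^{-2}>\log\frac{(1+R)^2}{4R}$.

These results concern the training loss on normalized features. They do not address
optimization dynamics or test accuracy, and they do not contradict the experiments of
\cite{score}. For example, $R=100$ gives $\beta_*<3.3$, so a sharp kernel is on the
non-collapsed side. We do not have a closed form for general profiles when $\beta\le\beta_*$.
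Except in Theorem~\ref{thm:bit}, dimensions $d<K-1$ also remain open.

\begin{thebibliography}{99}\small
\bibitem{bhatia} R.~Bhatia. Infinitely divisible matrices. \emph{Amer. Math. Monthly}, 113, 2006.
\bibitem{connelly} R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66, 1982.
\bibitem{cui} Y.~Cui, M.~Jia, T.-Y.~Lin, Y.~Song, and S.~Belongie. Class-balanced loss based on
effective number of samples. In \emph{CVPR}, 2019.
\bibitem{fang} C.~Fang, H.~He, Q.~Long, and W.~J.~Su. Exploring deep neural networks via
layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118, 2021.
\bibitem{graf} F.~Graf, C.~Hofer, M.~Niethammer, and R.~Kwitt. Dissecting supervised contrastive
learning. In \emph{ICML}, 2021.
\bibitem{hong} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under
cross-entropy loss with imbalanced data. \emph{JMLR}, 25, 2024.
\bibitem{sim} R.~Iyer, N.~Khargonkar, J.~Bilmes, and H.~Asnani. Generalized submodular information
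measures: Theoretical properties, examples, optimization algorithms, and applications.
\emph{IEEE Trans. Inf. Theory}, 68, 2022.
\bibitem{ipm} R.~Iyer, T.~Pham, and A.~Majee. Understanding submodular information measure based
objectives for representation learning: A variance and separation perspective.
arXiv:2607.27660, 2026.
\bibitem{jeong} J.~Jeong, J.~Sohn, and K.~Lee. Rethinking representation geometry in supervised
contrastive learning under long-tailed data. arXiv:2610.32039, 2026.
\bibitem{prism} S.~Kothawade, V.~Kaushal, G.~Ramakrishnan, J.~Bilmes, and R.~Iyer. PRISM: A rich
class of parameterized submodular information measures for guided data subset selection.
In \emph{AAAI}, 2022.
\bibitem{score} A.~Majee, S.~Kothawade, K.~Killamsetty, and R.~Iyer. SCoRe: Submodular
combinatorial representation learning. In \emph{ICML}, 2024.
\bibitem{mixon} D.~G.~Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features.
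\emph{Sampl. Theory Signal Process. Data Anal.}, 20, 2022.
\bibitem{vns} J.~von Neumann and I.~J.~Schoenberg. Fourier integrals and metric geometry.
\emph{Trans. Amer. Math. Soc.}, 50, 1941.
\bibitem{nguyen} T.~Nguyen, S.~Aeron, D.~R.~Brown III, and P.~Ishwar. Optimal representations for
generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
\bibitem{papyan} V.~Papyan, X.~Y.~Han, and D.~L.~Donoho. Prevalence of neural collapse during the
terminal phase of deep learning training. \emph{PNAS}, 117, 2020.
\bibitem{vock} R.~Vock, E.~Duchesnay, and B.~Dufumier. A unified geometric framework for weighted
contrastive learning. arXiv:2605.13943, 2026.
\bibitem{bcl} J.~Zhu, Z.~Wang, J.~Chen, Y.-P.~P.~Chen, and Y.-G.~Jiang. Balanced contrastive
learning for long-tailed visual recognition. In \emph{CVPR}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Theoretical Results}

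We write $G_{ab}=\ip{\mu_a}{\mu_b}$ and regard $\cE$ as a function on correlation matrices,
that is, on positive semidefinite matrices with unit diagonal.

\subsection{Proof of Theorem~\ref{thm:red}}

\begin{lemma}[Stress Matrix]\label{lem:stress}
There is a matrix $\Omega\succeq0$ with positive diagonal such that every minimizer $G$ of $\cE$
over correlation matrices satisfies
\begin{equation}\label{eq:eq}
\sum_b\Omega_{ab}Q_b\,\mu_b=0\qquad\text{for all }a.
\end{equation}
For the RBF kernel, $G$ is unique and $\Omega_{ab}=(\rho_a+\rho_b)e^{\beta(G_{ab}-1)}$ for
$a\ne b$. For the shifted Euclidean kernel, $\Omega_{ab}=\rho_a+\rho_b$ for $a\ne b$.
\end{lemma}

\begin{proof}
The feasible set is compact and convex. On it, $\cE$ is strictly convex for the RBF kernel and
affine for the other kernel. Fix a minimizer $G$. The identity matrix is strictly feasible, so
the Karush--Kuhn--Tucker conditions hold. They give a matrix $S\succeq0$ with $SG=0$ that agrees
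off the diagonal with the symmetric gradient of $\cE$ at $G$. In the affine case,
$\cE(G')-\cE(G)=\ip{S}{G'}$ for every feasible $G'$, so every minimizer has $SG'=0$.

Since $P_aQ_b+P_bQ_a=Q_aQ_b(\rho_a+\rho_b)$, the matrix $S$ is a positive multiple of
$\diag(Q)\,\Omega\diag(Q)$ with $\Omega$ as stated. The identity
$\|\sum_bS_{ab}\mu_b\|^2=(SGS)_{aa}=0$ gives \eqref{eq:eq}. Finally, $\Omega$ is positive
semidefinite with nonzero off-diagonal entries, so its diagonal is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
For $y\in\R_{\ge0}^n$, averaging over permutations gives
\begin{equation}\label{eq:avg}
\|y\|_*\ \ge\ \frac{g(n)}n\sum_jy_j,
\end{equation}
with equality for constant $y$. Summing this inequality proves \eqref{eq:weights} for norm
coverage, FL, GCMI and reweighted FL. The additional within-class term of GC-TI is minimized by
every class-constant embedding.

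For minibatch FL, fix a draw from class $a$. A class $b\ne a$ occurs among the other draws with
probability $1-(1-n_b/N)^{B-1}$. In that event, its first occurrence is uniform on $C_b$, and the
maximum is at least the similarity to that occurrence. Equality holds for class-constant
embeddings.

Now let $\cL$ have class weights $(P,Q)$, and let $\cE^*$ be the minimum of $\cE$ over correlation
matrices. By \eqref{eq:eq}, a minimizer has rank at most $K-1$, so it can be realized in $\R^d$.
Given any embedding, choose $j_c\in C_c$ uniformly and independently. Then
\[
\sum_{a\ne b}P_aQ_b\bar s_{ab}+\sum_aP_aQ_a\,s_{11}
=\mathbb E\,\cE(z_{j_1},\dots,z_{j_K})\ \ge\ \cE^*,
\]
where $s_{11}$ is the constant self-similarity. Hence the class-constant minimizers of $\cE$
minimize $\cL$. Conversely, if $z$ minimizes $\cL$, then every choice $(z_{j_1},\dots,z_{j_K})$
minimizes $\cE$. As $\Omega_{aa}>0$, equation \eqref{eq:eq} determines $z_{j_a}$ from the other
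chosen vectors. Thus $z_{j_a}$ does not depend on $j_a$, and $z$ is class-constant. Uniqueness
follows from that of $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

\begin{proof}
Take $\Omega$ from Lemma~\ref{lem:stress} and define
\begin{equation}\label{eq:W}
\cW=\{c:\ \Omega_{cc}\le2\rho_c\}.
\end{equation}

\emph{(i)} For distinct $a,b\in\cW$, positive semidefiniteness gives
\[
(\rho_a+\rho_b)^2e^{-4\beta}\le\Omega_{ab}^2\le\Omega_{aa}\Omega_{bb}\le4\rho_a\rho_b .
\]
This is the inequality $\psi(t_a-t_b)\le4\beta$.

\emph{(ii)} The inner product of \eqref{eq:eq} with $\mu_a$ gives
\begin{equation}\label{eq:diag}
\Omega_{aa}Q_a=-\sum_{b\ne a}\Omega_{ab}Q_bG_{ab}\le\sum_{b\ne a}(\rho_a+\rho_b)Q_b .
\end{equation}
Therefore $Q^T\Omega Q\le2\sum_{a,b}Q_aQ_b(\rho_a+\rho_b)=4$. If $Q_c\le1/4$, then
\[
(\Omega Q)_c\ge e^{-2\beta}\sum_{b\ne c}(\rho_c+\rho_b)Q_b
=e^{-2\beta}(\rho_c+1-2\rho_cQ_c)\ge e^{-2\beta}\,\frac{\rho_c+1}2 .
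\]
For $c\in\cW$, the Cauchy--Schwarz inequality gives
$(\Omega Q)_c^2\le\Omega_{cc}\,Q^T\Omega Q\le8\rho_c$. Hence
$e^{|t_c|}\le(\rho_c+1)^2/\rho_c\le32e^{4\beta}$.

\emph{(iii)} Let $a,b\notin\cW$ be distinct, with $\eta=t_a-t_b\ge0$. Put
$D=\|\mu_a-\mu_b\|^2$ and $q=Q_a+Q_b$. Subtract equation \eqref{eq:eq} for $b$ from the one for
$a$, and take the inner product with $\mu_a-\mu_b$. With $\xi_c=G_{ac}-G_{bc}$, this gives
\begin{equation}\label{eq:twin}
\frac D2\Big[Q_a(\Omega_{aa}-\Omega_{ab})+Q_b(\Omega_{bb}-\Omega_{ab})\Big]
=-\sum_{c\ne a,b}Q_c\,(\Omega_{ac}-\Omega_{bc})\,\xi_c .
\end{equation}

To bound the right side, we use the logarithmic mean
$m(X,Y)=\int_0^1X^\theta Y^{1-\theta}d\theta$. It increases in each argument and satisfies
$X-Y=m(X,Y)\log(X/Y)$. For $c\ne a,b$, put
\[
m_c=m(\Omega_{ac},\Omega_{bc}),\qquad
\eta_c=\log\frac{\rho_a+\rho_c}{\rho_b+\rho_c}\in[0,\eta].
\]
Similarities are at most one, so
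$m_c\eta_c\le m(\rho_a+\rho_c,\rho_b+\rho_c)\,\eta_c=\rho_a-\rho_b\le\rho_a\eta$. Also
$\log(\Omega_{ac}/\Omega_{bc})=\eta_c+\beta\xi_c$. Therefore
\[
(\Omega_{ac}-\Omega_{bc})\,\xi_c=m_c(\eta_c+\beta\xi_c)\,\xi_c
\ge-\frac{m_c\eta_c^2}{4\beta}\ge-\frac{\rho_a\eta^2}{4\beta},
\]
and the right side of \eqref{eq:twin} is at most $\rho_a\eta^2/(4\beta)$.

On the left side, $\Omega_{aa}$ and $\Omega_{bb}$ both exceed $2\rho_ae^{-\eta}$, because
$a,b\notin\cW$. Also $\Omega_{ab}\le2\rho_ae^{-\beta D/2}$. We obtain
\begin{equation}\label{eq:key}
\beta D\,q\,\big(e^{-\eta}-e^{-\beta D/2}\big)\le\eta^2/4 .
\end{equation}
Let $x=\min\{\beta D/2,1\}$, and suppose that $x>4\eta/\sqrt q$. Then $\eta<x/4$. Since
$e^{-x}\le1-x/2$ on $[0,1]$, the bracket in \eqref{eq:key} is at least
$(1-\eta)-(1-x/2)\ge x/4$. With $\beta D\ge2x$, inequality \eqref{eq:key} gives
$x^2\le\eta^2/(2q)$, a contradiction. This proves \eqref{eq:mod}.

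\emph{Sharpness.} We use Theorem~\ref{thm:phase}(a) and the formula for $\beta_*$ in
Theorem~\ref{thm:end}(a), whose proofs do not depend on the present theorem. Take a rational $R>1$
with $\psi(\log R)<4\beta$. Take two class sizes of ratio $R$, with $\vartheta=1/(1+\sqrt R)$. Then
$\beta_*=\psi(\log R)/4<\beta$, so all class vectors are distinct for large $K$. Any set $\cW$
satisfying (iii) must then contain classes of both sizes. The value $\psi(\log R)$ can be taken
arbitrarily close to $4\beta$.

\emph{Shifted Euclidean kernel.} Define $\cW$ by \eqref{eq:W} again. Distinct $a,b\in\cW$ satisfy
$(\rho_a+\rho_b)^2\le4\rho_a\rho_b$, so $\rho$ takes at most one value $\rho^\circ$ on $\cW$. Equation
\eqref{eq:eq} reads $(\Omega_{cc}-2\rho_c)Q_c\mu_c=-(u+\rho_cv)$. For $c\notin\cW$ the coefficient on
the left is positive, and $\|\mu_c\|=1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:softmax}]
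The function $y\mapsto\log(1+\sum_be^{y_b})$ is strictly convex. So the loss has a unique minimizer
$G$ over correlation matrices, and $G$ is invariant under exchanging classes of equal size. Put
$Z_c=K^{-1}\sum_be^{\beta(G_{cb}-1)}\in[e^{-2\beta},1]$.

At $G$, the gradient of the loss is a positive multiple of that of $\cE$ for $P_c\propto n_c/Z_c$
and $Q_c=1/K$. By convexity, $G$ minimizes this $\cE$. In particular, it can be realized in $\R^d$.
These weights satisfy $|t_c-\log(Kn_c/N)|\le2\beta$, and $t_a=t_b$ when $n_a=n_b$. Now apply parts
(ii) and (iii) of Theorem~\ref{thm:window}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bit}}

\begin{proof}
The lower bound follows from $\|z_i-e\|^2+\|z_i+e\|^2=4$, after replacing both weights of class $c$
by $\min\{P_c,Q_c\}$.

For the upper bound, take $Z_P$ and $Z_Q$ independent, with means $u$ and $v$. Let
$A=\{c:P_c>Q_c\}$. In the one-bit embedding, $Z_P=Z_Q$ with probability
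\[
P(A)Q(A)+P(A^c)Q(A^c)\le Q(A)+P(A^c)=\omega,
\]
and otherwise the two are antipodal. So this embedding has
$\cE\le e^{-2\beta}+\omega(1-e^{-2\beta})$. For the given embedding $z$, Jensen's inequality,
\eqref{eq:weights} and $\bar s_{aa}\le1$ then give
\[
e^{\beta(\ip uv-1)}\le\sum_{a,b}P_aQ_b\bar s_{ab}\le e^{-2\beta}\big(1+\omega(e^{2\beta}-1)\big).
\]
Hence $\ip uv\le-1+\varepsilon$, where $\varepsilon=\omega(e^{2\beta}-1)/\beta$. Now
$\Delta(z)=4-2\|u-v\|$, so we may assume $\varepsilon<1$. Then
$\|u-v\|^2\ge-4\ip uv\ge4(1-\varepsilon)^2$, which gives $\Delta(z)\le4\varepsilon$.

For the last claim, put $k=\lfloor K/\log K\rfloor$ and note that
$\omega\le\sum_{c\le k}Q_c+\sum_{c>k}P_c$. Up to bounded factors, $Q_c\propto c^{-\alpha/p}$, with
$p=\infty$ for FL. So the first sum is $O((k/K)^{1-\alpha/p})$. The second sum is
$O(\log\log K/\log K)$ for $\alpha=1$, and $O(k^{1-\alpha})$ for $\alpha>1$.
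\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

Let $\mathcal H=L^2((0,\infty),dx/x)$, and let $h(t)\in\mathcal H$ be the function
$x\mapsto\exp(-e^tx)-e^{-x}$. Frullani's integral
$\int_0^\infty(e^{-px}-e^{-qx})\,dx/x=\log(q/p)$ gives
\[
\|h(t)-h(t')\|^2=\psi(t-t').
\]
Thus $h$ is a continuous helix in the sense of \cite{vns}. Its existence expresses the infinite
divisibility of Cauchy matrices \cite{bhatia}. With $h_a=h(t_a)$, we have
\begin{equation}\label{eq:cauchy}
\rho_a+\rho_b=2\exp\Big(\frac{t_a+t_b+\|h_a-h_b\|^2}{2}\Big)\qquad\text{for all }a,b.
\end{equation}

For general weights $(P,Q)$ and $r\in\R^K$, define a probability vector $w$ and a point
$y\in\mathcal H$ by
\[
w_a\ \propto\ \sqrt{P_aQ_a}\,e^{-\beta r_a/2},\qquad y=\sum_aw_ah_a .
\]
Consider the system
\begin{equation}\label{eq:sys}
r_a=1-\frac{\|h_a-y\|^2}{\beta}+2w_ar_a-\sum_bw_b^2r_b,\qquad a=1,\dots,K.
\end{equation}

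\begin{lemma}[Optimality Certificate]\label{lem:cert}
If $r\ge0$ solves \eqref{eq:sys}, then the minimizer satisfies
$\|\mu_a-\mu_b\|^2=r_a+r_b+\psi(t_a-t_b)/\beta$ for $a\ne b$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_K$ be the standard basis of $\R^K$. In $\mathcal H\oplus\R^K$, define
\[
\mu_a=\frac{h_a-y}{\sqrt\beta}\ \oplus\ \Big(\sqrt{r_a}\,e_a-\sum_bw_b\sqrt{r_b}\,e_b\Big).
\]
These are unit vectors by \eqref{eq:sys}. They have the stated distances, and $\sum_aw_a\mu_a=0$.
By \eqref{eq:cauchy}, for $a\ne b$,
\[
(P_aQ_b+P_bQ_a)\,s(\mu_a,\mu_b)=2\sqrt{P_aQ_aP_bQ_b}\;e^{-\beta(r_a+r_b)/2}=k\,w_aw_b
\]
for a constant $k>0$. Let $G$ be their Gram matrix. By convexity, every correlation matrix $G'$
satisfies
\[
\cE(G')-\cE(G)\ge\frac{k\beta}2\,w^T(G'-G)w=\frac{k\beta}2\,w^TG'w\ge0.\qedhere
\]
\end{proof}

\begin{lemma}[Solvability]\label{lem:solve}
For all $\beta,T>0$ there is $C$ with the following property. If all $|t_a|\le T$ and
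$P_{\max}\le1/C$, then \eqref{eq:sys} has a solution $r\in\R^K$ with
\[
\Big|\,r_a-1+\|h_a-y\|^2/\beta\,\Big|\le CP_{\max}\qquad\text{for all }a.
\]
\end{lemma}

\begin{proof}
Put $r_0=2+\psi(2T)/\beta$ and $C=3r_0e^{T+\beta r_0}$. Let $r\in[-r_0,r_0]^K$. Since
$\sqrt{P_aQ_a}=P_ae^{-t_a/2}$, we have $w_a\le e^{T+\beta r_0}P_a$. So the last two terms of
\eqref{eq:sys} have total absolute value at most $CP_{\max}\le1$. Also $\|h_a-y\|^2\le\psi(2T)$,
because $y$ is a convex combination of the $h_b$. The right side of \eqref{eq:sys} therefore maps
the cube continuously into itself, and Brouwer's theorem gives a fixed point.
\end{proof}

For a compactly supported law $\pi$ and $y\in\mathcal H$, define
\[
\Phi_\pi(y)=\log\int\exp\Big(\frac{t+\|h(t)-y\|^2}2\Big)\,d\pi(t).
\]
This is $\|y\|^2/2$ plus a log-Laplace transform, so it is $1$-strongly convex. Denote its minimizer
by $y_\pi$. Its gradient is
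\begin{equation}\label{eq:grad}
\nabla\Phi_\pi(y)=y-\int h\,d\nu_y,\qquad d\nu_y(t)\ \propto\ e^{(t+\|h(t)-y\|^2)/2}\,d\pi(t),
\end{equation}
where $\nu_y$ is normalized to have mass one.

\begin{lemma}[The Limit Equation]\label{lem:mf}
In the setting of Theorem~\ref{thm:phase}, equation \eqref{eq:mf} has a unique solution, and
$\kappa(t)=\|h(t)-y_\pi\|^2$. The function $\kappa$ is positive and strictly convex. If
$\nabla\Phi_{\pi_K}(y_K)\to0$, then $y_K\to y_\pi$.
\end{lemma}

\begin{proof}
By the variance identity, the second formula in \eqref{eq:mf} says that
$\kappa(t)=\|h(t)-\int h\,d\nu\|^2$. By \eqref{eq:grad}, solutions of \eqref{eq:mf} therefore
correspond to critical points of $\Phi_\pi$, and there is exactly one. The function $\kappa$
inherits strict convexity from $\psi$. If $\kappa(t)=0$, then
$\exp(-e^tx)=\int\exp(-e^{t'}x)\,d\nu(t')$ for all $x>0$. Uniqueness of Laplace transforms would make
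$\nu$, and hence $\pi$, a point mass.

Finally, strong convexity gives
$\|y_K-y_\pi\|\le\|\nabla\Phi_{\pi_K}(y_K)\|+\|\nabla\Phi_{\pi_K}(y_\pi)\|$. The laws $\pi_K$ converge
weakly within a fixed compact interval, and $h$ is continuous. So the last term tends to
$\|\nabla\Phi_\pi(y_\pi)\|=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Fix $T$ with $|t_c|\le T$ for all classes and all $K$. Here $Q_c=1/K$ and $P_{\max}=O(1/K)$. The
set $h(\supp\pi)$ has squared diameter $\psi(\log R)$, and $y_\pi$ lies in its closed convex hull.
The largest distance from $y_\pi$ to a point of this set is between half the diameter and the diameter. This
gives the bounds on $\beta_*$.

\emph{(a)} Take $r,w,y$ from Lemma~\ref{lem:solve}. Since $\sqrt{P_aQ_a}\propto e^{t_a/2}$,
\[
w_a\ \propto\ e^{(t_a+\|h_a-y\|^2)/2}\,\big(1+O(1/K)\big).
\]
By \eqref{eq:grad}, $\nabla\Phi_{\pi_K}(y)=O(1/K)$, so $y\to y_\pi$ by Lemma~\ref{lem:mf}. Thus
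$r_c=1-\kappa(t_c)/\beta+o(1)$ uniformly in $c$. We have $\max_c\kappa(t_c)\to\beta_*<\beta$, so all
$r_c$ are positive for large $K$. Lemma~\ref{lem:cert} now gives \eqref{eq:geom}.

By the assumptions on $\pi_K$ and compactness of $\supp\pi$, every class $c$ has another class $b$
with $|t_b-t_c|=o(1)$, uniformly in $c$. This gives the upper bound on $\delta_c^2$. Together with
$\delta_c^2\ge2\min_br_b$, it gives the limit of $\min_c\delta_c^2$.

\emph{(b)} We compare the optimal Gram matrix $G$ with that of the centered helix, which no longer
fits in the unit ball. Put $y=y_{\pi_K}$, so that $y\to y_\pi$, and define
\[
H_{ab}=\ip{h_a-y}{h_b-y}/\beta .
\]
For a symmetric matrix $X$, put $A(X)_{ab}=(\rho_a+\rho_b)e^{\beta(X_{ab}-1)}$ for all $a,b$,
including $a=b$. By \eqref{eq:cauchy},
\[
A(H)=2e^{-\beta}\,\sigma\sigma^T,\qquad \sigma_a=e^{(t_a+\|h_a-y\|^2)/2}.
\]
The equation $\nabla\Phi_{\pi_K}(y)=0$ gives $H\sigma=0$. Hence $A(H)\succeq0$ and $\ip{A(H)}{H}=0$.

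Put $\zeta_a=\Omega_{aa}-2\rho_a$, so that $A(G)=\Omega-\diag(\zeta)$. Since $Q$ is uniform,
$\Omega G=0$. It follows that
\begin{equation}\label{eq:comp}
\ip{A(H)-A(G)}{H-G}=-\ip{A(H)}{G}-\ip{\Omega}{H}+\sum_a\zeta_a(H_{aa}-1)
\le\sum_a\zeta_a(H_{aa}-1).
\end{equation}
The entries of $H$ and $G$ are bounded independently of $K$. By the mean value theorem, the left
side is at least $k\sum_{a,b}(H_{ab}-G_{ab})^2$ for a constant $k>0$. By $\Omega_{aa}>0$ and
\eqref{eq:diag}, we have $-2e^T\le\zeta_a\le2e^TK$. The classes with $\zeta_a\le0$, which are those
of the set $\cW$ in \eqref{eq:W}, contribute $O(K)$ to the right side. Therefore
\begin{equation}\label{eq:stab}
\sum_{a,b}(H_{ab}-G_{ab})^2\ \le\ CK\sum_{a\notin\cW}(H_{aa}-1)_+\ +\ CK .
\end{equation}
Here $C$ is independent of $K$, and can be chosen uniformly for $\beta$ in a compact subset of
$(0,\infty)$.

Let $t^*\in\supp\pi$ satisfy $\kappa(t^*)=\beta_*>\beta$. There are $\varepsilon>0$ and an open
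neighborhood $U$ of $t^*$ such that, for large $K$, $H_{ab}\ge1+\varepsilon$ whenever $t_a,t_b\in U$.
We have $\liminf\pi_K(U)>0$ and $G_{ab}\le1$. So the left side of \eqref{eq:stab} is at least a
positive constant times $K^2$, and $\sum_{a\notin\cW}(H_{aa}-1)_+$ is at least a positive constant
times $K$. The summands are bounded. Hence there is $\gamma'>0$ such that, for large $K$, at least
$\gamma'K$ classes lie outside $\cW$ and have $H_{aa}\ge1+\gamma'$. For large $K$, these classes
have $\kappa(t_a)>\beta$.

Sort these classes by $t_a\in[-T,T]$. At least half of the consecutive gaps are $O(1/K)$. For such a
pair, the right side of \eqref{eq:mod} is $O(K^{-1/2})$, so both margins are $O(K^{-1/4})$. By
\eqref{eq:mod} again, any two of these classes with equal size coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:end}}

\begin{proof}
Equation \eqref{eq:mf} commutes with translations of $t$. In solving it, we may therefore assume
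that the ends of $\supp\pi$ are $0$ and $T=\log R$.

\emph{(a)} Let $x=\nu(\{T\})$. Then $\kappa(T)=(1-x)^2L$ and $\kappa(0)=x^2L$, and \eqref{eq:mf}
becomes \eqref{eq:two}. The left side of \eqref{eq:two} is increasing and vanishes at $x=1/2$. So
$\kappa(T)-\kappa(0)=(1-2x)L$ has the sign of $1-\vartheta-\vartheta\sqrt R$.

Let $\kappa_0<\beta_*$ be the value of $\kappa$ on the non-critical group, and let
$\kappa_0<\beta<\beta_*$. For large $K$, the classes given by Theorem~\ref{thm:phase}(b) all belong to
the critical group, so two classes of that group coincide. By uniqueness, $G$ is invariant under
permutations within each group. Hence all classes of the critical group coincide.

The same invariance shows that the off-diagonal entries of $G$ within the other group share one value
$G_0$. There are order $K^2$ such entries, and the corresponding entries of $H$ tend to
$\kappa_0/\beta$. Also $H_{aa}\le\beta_*/\beta+o(1)$ for all $a$. By \eqref{eq:stab},
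\[
\limsup_{K\to\infty}\,(G_0-\kappa_0/\beta)^2\le C'(\beta_*/\beta-1),
\]
with $C'$ uniform for $\beta\in[\kappa_0,\beta_*]$. Thus $\limsup G_0<1$ when $\beta$ is close enough
to $\beta_*$.

\emph{(b)} Put $\chi=1/2-1/\alpha$. On $[0,T]$, the measure $\nu$ has a density
$f(t)\propto e^{\chi t+\kappa(t)/2}$. Since $\psi'$ is odd,
$\int\kappa'\,d\nu=\iint\psi'(t-t')\,d\nu(t)\,d\nu(t')=0$. Integrating $f'=(\chi+\kappa'/2)f$ gives
\[
f(T)-f(0)=\chi .
\]
Suppose $\chi\ne0$. Then
\[
J=\log\frac{f(T)}{f(0)}=\chi T+\frac{\kappa(T)-\kappa(0)}2
\]
has the sign of $\chi$. The density $f$ is strictly log-convex, so
\[
1=\int_0^Tf(t)\,dt<\int_0^Tf(0)\,e^{Jt/T}\,dt=\frac{T\,(f(T)-f(0))}{J}=\frac{\chi T}{J}.
\]
Thus $|J|<|\chi|T$, and $\kappa(T)-\kappa(0)=2(J-\chi T)$ has the sign opposite to $\chi$. Finally,
$\chi<0$ exactly when $\alpha<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matched}}

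\begin{proof}
Here all $t_a=0$, so $h_a=y$. Also $K\ge3$, since $P_{\max}<1/2$. By Lemma~\ref{lem:cert}, it
suffices to find $x>0$ and a probability vector $w\in(0,1/2)^K$ with
\[
r_a=\frac{x}{1-2w_a},\qquad w_ae^{\beta r_a/2}\ \propto\ P_a,\qquad
x=\Big(1+\sum_b\frac{w_b^2}{1-2w_b}\Big)^{-1}.
\]
Fix $x\in[1-2P_{\max},1]$. The map $w\mapsto w\exp\big(\beta x/(2-4w)\big)$ is an increasing
homeomorphism from $(0,1/2)$ onto $(0,\infty)$. As the constant of proportionality runs from $0$ to
$\infty$, the sum $\sum_aw_a$ increases from $0$ to $K/2>1$. So the first two conditions determine a
unique probability vector $w(x)$, which depends continuously on $x$.

Both $w_a$ and $r_a$ increase strictly with $P_a$. Hence $w_a/P_a$ is smallest for a class of largest
weight, where it must be at most one. It follows that $\max_aw_a\le P_{\max}$, and so
\[
1\ \ge\ \Big(1+\sum_b\frac{w_b^2}{1-2w_b}\Big)^{-1}
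\ \ge\ \Big(1+\frac{P_{\max}}{1-2P_{\max}}\Big)^{-1}\ \ge\ 1-2P_{\max}.
\]
The intermediate value theorem gives an $x\in[1-2P_{\max},1]$ that satisfies the third condition.
The bounds on $r_a$ follow from $r_a=x/(1-2w_a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norms}}

\begin{proof}
We always have $\|y\|_*\le g(1)\|y\|_1$. Together with \eqref{eq:avg}, this shows that
$\sup_nn/g(n)<\infty$ if and only if the norm is equivalent to $\ell_1$.

Suppose $n/g(n)$ is unbounded, and fix $\beta,\varepsilon>0$. Choose $n$ with
$n\,g(1)/g(n)\ge4e^{4\beta}$. Take $k\ge\max\{2,1/\varepsilon\}$ classes of size $n$ and $k$ classes
of size $1$. Then $\max_cn_c\le\varepsilon N$. By Theorem~\ref{thm:window}(i), one of the two groups
lies entirely outside $\cW$. By part (iii), its classes coincide. So the objective is not robust.

Suppose now that $n/g(n)$ is bounded above. It is also at least $1/g(1)$, so the ratios
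$\rho_a/\rho_b$ are bounded uniformly over all datasets. Since $\sum_cQ_c\rho_c=1$, there is $T>0$ with
$|t_c|\le T$ on every dataset. Take $\beta=2\psi(2T)$, take $C$ from Lemma~\ref{lem:solve}, and put
$\varepsilon=1/(4C)$. If $P_{\max}\le\varepsilon$, that lemma gives a solution of \eqref{eq:sys} with
$r_a\ge1-\frac12-\frac14=\frac14$. By Lemma~\ref{lem:cert}, every margin is at least $1/\sqrt2$.
\end{proof}

\end{document}
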